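# Batch Normalization Has an Ordered Phase: Layer-Dependent Activations Remove Gradient Explosion for Large Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field theory predicts that gradients explode in plain batch-normalized networks with Gaussian weights, whatever the nonlinearity. That prediction assumes that the batch converges to a permutation-symmetric state. We show that it can fail without this assumption when the activation may depend on the layer. For every sufficiently large batch size we construct a periodic sequence of smooth activations whose covariance dynamics has a periodic orbit of a new kind. On it, two groups of samples take turns controlling the batch variance, and the remaining majority coincide. One scalar parameter moves the orbit through an ordered phase, an edge of chaos and a chaotic phase. In the ordered phase the orbit is attracting, and almost every input batch in dimension at least three can be steered to it by finitely many input-dependent layers. Gradients then decay exponentially in depth. The decay also holds at large finite width, with high probability, up to depths exponential in the width, and without assuming gradient independence.

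## 1 Introduction

A deep random network without normalization has an ordered phase, where gradients vanish, and a chaotic phase, where they explode. Initializing on the boundary between them allows very deep networks to be trained (Poole et al., 2016; Schoenholz et al., 2017).

Yang et al. (2019) found that batch normalization (Ioffe & Szegedy, 2015) appears to erase this picture. Suppose that the covariance of a batch of size $B\ge4$ converges to a permutation-symmetric, or BSB1, fixed point. They proved that squared gradients then grow by a factor of at least $(B-2)/(B-3)$ per layer, for every nonconstant activation. They expected explosion at symmetry-broken fixed points as well, and concluded that no adjustment of the nonlinearity can remove it. Their model allows the activation to vary with the layer. This does not help a symmetric batch, since their bound applies to each layer in turn.

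Is explosion a property of batch normalization, or only of the states that have been analyzed?

**Our Contributions.** We show that the plain Gaussian architecture of Yang et al. admits all three regimes, for large $B$ and layer-dependent activations.

- We construct a periodic orbit whose gradient multiplier can be tuned below, to, or above one (Theorem 1).
- We show that almost every input batch can be steered into the ordered phase (Theorem 2). By the theorem of Yang et al., "almost every" cannot be replaced by "every".
- We prove that the ordered phase persists at finite width, for the true gradients (Theorem 3).

These are existence results. The activations are engineered, they depend on $B$, and the required $B$ is enormous. Most samples coincide on the orbit, as all samples do in the ordered phase of an unnormalized network. We do not settle the case of one activation with the same scale and shift in every layer.

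## 2 Related Work

The closest work is Yang et al. (2019). Besides the BSB1 theorem, they noted degenerate cases of vanishing gradients, at $B=2$ and in special directions at a rank-one fixed point. Our orbit has rank tending to infinity with $B$. In the ordered phase it attracts full-rank batches, and gradients decay in every direction.

Labatie (2019) related the sensitivity of normalized networks to the amplification of low-variance directions. Daneshmand et al. (2020, 2021) studied rank preservation and orthogonalization. Joudaki et al. (2023) bounded the finite-width error of the forward theory under an ergodicity assumption. Soleymani et al. (2026) proved exponential lower bounds on worst-case Lipschitz constants.

The remedies for explosion that we know of change the model. One is to add skip connections (see De & Smith, 2020). Another, due to Meterez et al. (2024), uses linear activations, orthogonal weights, no mean subtraction, and width equal to batch size. We keep independent Gaussian weights and the full normalization.

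We borrow several standard tools: the Laplace and spherical-integration methods of Yang et al., Gaussian differentiation (Price, 1958), Hermite expansions (Daniely et al., 2016), and set systems built from polynomials (Nisan & Wigderson, 1994).

## 3 Theory

Let $X\in\mathbb R^{N_0\times B}$ be the input batch and let $G=I-\frac1B\mathbf 1\mathbf 1^T$. The pre-activations $h^l\in\mathbb R^{N\times B}$ are
$$h^1=W^1X,\qquad h^{l+1}=W^{l+1}\phi_l(\mathrm{BN}(h^l)).$$
Here BN sends each row $h$ to $\sqrt B\,Gh/|Gh|$. The weights are independent centered Gaussians with variance one over the fan-in. As in Yang et al., BN has no regularizer, so biases and weight scales have no effect.

Only centered rows matter, so we work on $\mathbf 1^\perp$ and put $F_l(h)=G\phi_l(\sqrt B\,h/|h|)$. The mean field dynamics starts at $\Sigma^1=GX^TXG/N_0$ and is given by
$$\Sigma^{l+1}=V_l(\Sigma^l):=\mathbb E\,F_lF_l^T,\qquad \mathcal T_l\{\Pi\}:=\mathbb E\,DF_l\,\Pi\,DF_l^T,\qquad h\sim\mathcal N(0,\Sigma^l).\tag{1}$$
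The adjoint of $\mathcal T_l$ is the backward operator of Yang et al. The squared size of an isotropic gradient, propagated from layer $L$ back to layer $l$, is therefore
$$\Gamma(l,L)=\operatorname{tr}\,\mathcal T_{L-1}\circ\cdots\circ\mathcal T_l\{G\}.$$
The *basin* of a periodic orbit is the set of initial covariances whose trajectories keep rank at least three and converge to it.

### 3.1 Order and the Edge of Chaos

Let $n=\lfloor\exp((\log\log B)^{1/3})\rfloor$.

**Theorem 1.** *For every sufficiently large $B$ there is a period $T=O((\log\log B)^2)$ with the following property. For each $\chi\in(\frac12,2]$ there is a $T$-periodic sequence of $C^\infty$ activations for which (1) has a periodic orbit of rank $2n$, on which $B-2n$ samples coincide, such that:*

*(a) On the orbit, for some $c,C>0$ and all $l\le L$,*
$$c\,\chi^{(L-l)/T}\le\Gamma(l,L)\le C\,\chi^{(L-l)/T}.$$
*Any $T$ consecutive layers multiply by exactly $\chi$ every $\Pi$ supported on a fixed subspace of dimension $B-2n-1$.*

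*(b) If $\chi<1$, the basin is open in the cone of all covariances on $\mathbf 1^\perp$. The upper bound in (a) holds for every input in the basin, with $C$ depending on the input. The basin contains every batch made of $2n$ orthogonal vectors of prescribed lengths and $B-2n$ arbitrary, sufficiently short vectors.*

The case $\chi=1$ is an edge of chaos: on the orbit, gradients neither vanish nor explode at any depth.

Normalized values lie in $[-\sqrt B,\sqrt B]$. So we can write $\phi_l(x)=\phi(x+\beta_l)$ for one smooth periodic function $\phi$, with $\beta_l=3l\sqrt B$. In other words, a single activation suffices if the shift parameter of BN is initialized layer by layer.

### 3.2 Generic Inputs and Finite Width

**Theorem 2.** *Fix $B$ and $\chi<1$ as in Theorem 1, and let $N_0\ge3$. For Lebesgue-almost every $X$ there are finitely many smooth activations, depending on $X$, that take $\Sigma^1$ into the basin through covariances of rank at least three. When they are followed by the periodic sequence, $\Gamma(l,L)\le C_X\,\chi^{(L-l)/T}$ for all $l\le L$.*

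**Theorem 3.** *Fix an input and activations as in Theorem 1(b) or Theorem 2. There are $c,C>0$ and $\theta<1$, independent of $N$ and $L$, such that the following holds for all sufficiently large $N$ and all $L$. There is an event $\Omega$ of probability at least $1-Le^{-cN}$ with*
$$\mathbb E\left[\mathbf 1_\Omega\,\frac1N\left\|\frac{\partial (h^LG)}{\partial h^l}\right\|_F^2\right]\le C\theta^{L-l}\qquad(1\le l\le L).$$

### 3.3 The Mechanism

In an unnormalized network, a bias adds signal without adding sensitivity. Batch normalization removes the bias. Our construction manufactures a substitute.

The $2n$ *active* samples form an upper group, which determines the batch variance, and a much smaller-valued lower group. The other samples are *passive* and coincide. After centering, they sit at a small offset proportional to the sum of the upper group. We call this offset the *carrier*.

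The squares of the normalized values have a constant sum. A squaring layer therefore turns the sum of the upper group into a feature with essentially zero derivative. In the next layer this feature is a Gaussian variable $\xi$ that ignores perturbations, as a bias does.

We place the lower group very close to the passive samples. There the activation multiplies it by a function of the carrier. We concentrate this function on large $|\xi|$. The lower signal is correlated with $\xi$ and its perturbation is not, so the signal is amplified much more than the perturbation.

This leaves the lower samples nearly parallel. They still have different variances, so one activation can apply a different function to each of them. That restores independence at a cost polylogarithmic in $n$. Meanwhile the upper group disturbs them only through an average of $n$ terms. The groups then exchange roles.

## 4 Conclusion

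For large batches and layer-dependent activations, batch normalization does not by itself force gradients to explode. Any general explosion theorem must therefore use a further hypothesis, such as symmetry of the batch, a restriction on the activation, or the same activation in every layer. It remains open whether the last of these suffices, and how small a batch can have an ordered phase.

## A Notation and Guide

We first analyze *ideal* layers and show that true layers approximate them (Appendix B). We then build a stable orbit (C), show that it contracts gradients of the active samples (D), and treat the passive directions (E). Appendices F and G prove Theorems 2 and 3.

**Parameters.** In Appendices A–E, asymptotics are as $B\to\infty$. Put $P=\log B$, $p=1/B$ and $\Lambda=\log n$, so that $\log P=\Lambda^3+o(1)$. Set
$$D=\Lambda^{12},\qquad \eta=\Lambda^{-3},\qquad \delta=e^{-\Lambda^2},\qquad \varepsilon=e^{-\Lambda^8}.$$
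Let $\alpha$ be an odd integer in $[\Lambda^9,\Lambda^9+2]$. A large odd integer $m=\Lambda^{O(1)}$ is fixed in Appendix D. "Polylog" means $\Lambda^{O(1)}$. The period will be $T=O(\Lambda^6)$. We often use
$$n^{O(\log\Lambda)}=\delta^{-o(1)},\qquad \sqrt\varepsilon\,n^{O(T)}\to0.$$

**Reduced coordinates.** Let $U\subset\mathbf 1^\perp$ be the subspace on which the $B-2n$ passive coordinates agree. Every layer preserves $U$. Parametrize it by $y\in\mathbb R^{2n}$, the active coordinates minus the passive one. With $f(x)=\phi(\sqrt B x)$, a layer is
$$F_i(y)=f\Big(\frac{y_i-pS}{r}\Big)-f(u_0),\qquad S=\sum_iy_i,\quad r^2=|y|^2-pS^2,\quad u_0=-\frac{pS}r.\tag{2}$$
The carrier $u_0$ always satisfies $|u_0|\le2\sqrt n\,p$.

A *state* is a positive definite covariance $\Sigma$ of $y$. Its *scales* are $s_i=\Sigma_{ii}^{1/2}$, and $z_i=y_i/s_i$. Primes on these quantities refer to the output of a layer. A state is *regular* if its correlation matrix is at least $n^{-3}I$. Near a reference state we use *normalized coordinates*, in which matrix entries are divided by the reference values $s_is_j$ at the input and $s_i's_j'$ at the output.

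For $\Pi\succeq0$ put $\pi_i=\Pi_{ii}^{1/2}/s_i$ and $\pi_I=\max_{i\in I}\pi_i$. If $v\sim\mathcal N(0,\Pi)$ is independent of $y$, then $\pi_i'=\|\nabla F_i\cdot v\|/s_i'$. For random variables, $\|\cdot\|$ is the $L^2$ norm. Functions of one variable are measured under the standard Gaussian.

The upper and lower groups are $A$ and $Z$, each of size $n$. Up to an overall factor, a diagonal state is described by its *labels* $a$ and *depths* $d$:
$$a_i=\log s_i-\bar s\quad(i\in A),\qquad d_i=\bar s-\log s_i\quad(i\in Z),\qquad \bar s=\tfrac1n\textstyle\sum_{k\in A}\log s_k.$$

## B Techniques

### B.1 Comparing nearby states

**Lemma 4.** *Around a regular state there is a ball of radius $n^{-O(1)}$, in normalized coordinates, with two properties.*

1. *The expectation of a nonnegative function homogeneous of degree $0$ or $-2$ changes by a factor $1+O(n^{O(1)}\cdot\text{distance})$, which lies in $[\frac12,2]$.*
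2. *For every square-integrable $F$ homogeneous of degree $0$, the first two derivatives of $\Sigma\mapsto\mathbb EFF^T$ are $n^{O(1)}$.*

*Proof.* For a function of degree $-j$, integrating out the radius leaves a spherical integral with weight proportional to $(\det\Sigma)^{-1/2}(\omega^T\Sigma^{-1}\omega)^{-(2n-j)/2}$. Divide by the weight at the reference state. The ratio equals one there, and its first two derivatives are $n^{O(1)}$ on such a ball, uniformly in $\omega$. ∎

Integrating out the radius after whitening also gives
$$\mathbb E\,g^2\zeta^2\le2n\,\mathbb E\,g^2\tag{3}$$
whenever $g$ has degree $-1$ and $\zeta$ is a linear function of $y$ with unit variance.

### B.2 Plain layers

A *profile* is a function $\psi$, smooth away from $0$, such that $\|\psi\|=1$, the norms of $\psi',z\psi',z\psi'',z^2\psi''$ are polylog, and
$$|\psi|+|z\psi'|+|z^2\psi''|\le e^{\Lambda^{10}}\max(|z|^{3/4},|z|^\alpha).$$
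Consider a state of trace one. Let $I$ be $A$ or $A\cup Z$. Suppose that the block $\Sigma_I$ is diagonal with entries at most $2/n$, and that $s_i\le e^{-3D}$ for $i\notin I$. A *plain ideal layer* is
$$F_i^\circ=c_i\,\psi_i(z_i/\rho),\qquad \rho=|y_I|,$$
with profiles $\psi_i$ and amplitudes $c_i>0$.

**Lemma 5.** *For a plain ideal layer:*

1. *$\mathbb EF_i^\circ F_j^\circ=c_ic_j\big(\mathbb E\psi_i(z_i)\psi_j(z_j)+O(n^{-1/5})\big)$.*
2. *$\pi_i'\le(\|\psi_i'\|+n^{-1/5})\,\pi_i+n^{-1/5}\pi_I$.*
3. *For distinct $i,j\in I$, the derivative of $\log s_i'$ in the direction $e_i-e_j$ of the log-scales is $\langle\psi_i,z\psi_i'\rangle+O(n^{-1/5})$.*

*Proof.* We have
$$\frac{\nabla F_i^\circ\cdot v}{c_i}=\psi_i'(z_i/\rho)\frac{v_i}{s_i\rho}-\frac{z_i}\rho\psi_i'(z_i/\rho)\frac{y_I\cdot v_I}{\rho^2}.$$
Fix $v$. Outside an event of probability $e^{-c\sqrt n}$, we have $|\rho-1|\le n^{-1/4}$, $|y_I\cdot v_I|\le n^{-1/4}|v_I|$, and $y_k^2\le n^{-1/4}$ for all $k$. The profile factors have $L^3$ norms $e^{\mathrm{polylog}}$. By Hölder's inequality, the exceptional event contributes a factor $e^{-c'\sqrt n}$.

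On the remaining event, for $\varphi\in\{\psi_i,\psi_i',z\psi_i'\}$,
$$|\varphi(z/\rho)-\varphi(z)|\le\int_{|t-1|\le2n^{-1/4}}|z\varphi'(tz)|\,dt.$$
The right side has norm $n^{-1/4}\,\mathrm{polylog}$. Indeed, these dilations change the Gaussian density by a factor $1+o(1)$ on $|z|\le n^{1/10}$, and the tails contribute $e^{-n^{\Omega(1)}}$.

This proves part 1. It also proves part 2, because $\mathbb E|v_I|^2\le\pi_I^2$. For part 3, the derivative of $\log|y_i/\rho|$ in the given direction is $1-(y_i^2-y_j^2)/\rho^2$, and the same estimates apply. ∎

For the normalized power $\psi\propto\operatorname{sgn}(z)|z|^\nu$ we have
$$\|\psi'\|^2=\frac{\nu^2}{2\nu-1},\qquad\langle\psi,z\psi'\rangle=\nu.\tag{4}$$

### B.3 Realizing a plain layer

Partition the active samples into *bands*, so that all samples in a band $b$ apply the same function $f_b$ to $y_i/\rho$. Call a plain layer *admissible* if all $s_i\ge e^{-0.91P}$ and one of the following holds.

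- There is one band, $I=A\cup Z$, and all input and output scales are $e^{O(D)}$ and at least $e^{-O(D)}$.
- We have $I=A$, and the scales in $A$ agree within a factor of two. The bands are $A$ together with either $Z$ or the singletons of $Z$. Scales in different bands differ by a factor of at least $e^{3D}$. Finally,
$$(s_i/s_j)^{3/4}\le s_i'/s_j'\le(s_i/s_j)^2\qquad\text{if } j\in Z,\ s_j<s_i.\tag{5}$$

Say that a true layer $F$, as in (2), *realizes* $F^\circ$ if, for every $i$,
$$\|F_i-F_i^\circ\|^2+\sum_ks_k^2\|\partial_kF_i-\partial_kF_i^\circ\|^2\le\varepsilon^2s_i'^2.$$

**Lemma 6.** *Let $0\le\mu\le e^{P/100}$ and $c=\min s'/\min s$. An admissible layer is realized by a smooth $f$, affine in $\mu$, with $f(x)=\mu cx$ for $|x|\le np$.*

*Proof.* Multiply $f_b$ by a smooth cutoff equal to one on the window
$$e^{-D}\min_{i\in b}s_i\le|x|\le n\max_{i\in b}s_i.$$
Multiply $\mu cx$ by a cutoff equal to one on $|x|\le np$. Let each cutoff vanish beyond a further factor of two, with derivative $O(1/|x|)$. The supports are disjoint. Let $f$ be the sum.

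*An envelope.* Write $t_i=|x|/s_i$. We claim that, for all $i$ and $x$,
$$|f(x)|+|xf'(x)|\le e^{O(\Lambda^{10})}s_i'\max(t_i^{3/4},t_i^\alpha).\tag{6}$$
In the window of $i$, this is the definition of a profile.

In a lower window, let $j$ be the largest member of its band. Then $t_j\le2n$, so the left side is at most $e^{O(\Lambda^{10})}s_j't_j^{3/4}$. By (5), $s_j't_j^{3/4}\le s_i't_i^{3/4}$.

In a higher window, with a member $j$, the left side is at most $e^{O(\Lambda^{10})}s_j'$. Here $t_i\ge(s_j/s_i)^{1/2}$, so (5) gives $s_j'\le s_i't_i^4$.

In the window at the origin, let $j$ have the smallest scale. Then $t_j\le2ne^{-0.09P}$. In the second admissible case, $\mu c|x|=\mu s_j't_j\le s_j't_j^{3/4}$, and (5) finishes as before. In the first case, $t_i\le e^{-0.9P}$ and all scale ratios are $e^{O(D)}$, which is more than enough.

*The approximation.* The last paragraph shows that $f(u_0)$ and its normalized gradient have norm at most $e^{-\Omega(P)}s_i'$. It remains to compare $f(s_i\tilde t)$, where $\tilde t=(y_i-pS)/(s_ir)$, with $f_b(s_it)$, where $t=z_i/\rho$. Consider the event
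$$2e^{-D}\le|t|\le n/2,\qquad \tfrac12\le\rho\le n,\qquad\max_k|z_k|\le n.$$
On it, $t$ and $\tilde t$ differ by $n^{O(1)}e^{-6D}$, and so do their normalized gradients. Both lie in the window of $i$, where the first two derivatives of the profile are at most $e^{3D}$. The error on this event is therefore at most $e^{-2D}s_i'$.

The complement has probability $n^{O(1)}e^{-D}$. By (6), both functions and their normalized gradients have $L^3$ norm at most $e^{O(\Lambda^{10})}s_i'$. This uses Hölder's inequality, the fact that $|z|^{-1/4}\in L^{7/2}$, and the boundedness of $\|1/\rho\|_{L^{n/4}}$. The complement thus contributes $e^{O(\Lambda^{10})-D/6}s_i'$, which is far below $\varepsilon s_i'$. ∎

## C Forward Dynamics

### C.1 The ideal period

The period begins at a diagonal state with depths $d_i^*=10D+i\delta$, for $1\le i\le n$, and with labels $a^*$ chosen in Proposition 8. Amplitudes are chosen so that every state has trace one and has the depths specified below. Once chosen along this trajectory, the layers are fixed functions of $y$. "Power $\nu$" means a multiple of $\operatorname{sgn}(x)|x|^\nu$.

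**Stage 1: exchange.** There is one band. We define these layers using the *uniform* state $a=0$, $d=10D\mathbf 1$. Let $d_0$ be a large absolute constant.

By Lemma 5, power $\nu$ maps a common depth $d$ to $\nu d+o(1)$. Apply power $3/4$ until $d\in[d_0,2d_0]$.

Next, fix an odd, smooth, compactly supported function $\sigma$ with $\sigma(t)=t$ on $[-1,1]$. Apply $\sigma(x/(ws_A))$, where $s_A$ is the upper scale and $w=e^{-0.8d}$. Before rescaling, the lower group gets variance of order $e^{-0.4d}$ and the upper group gets variance of order $e^{-0.8d}$. The groups have changed places, and the new depth is at least one. We exchange the names $A$ and $Z$.

Finally, apply power $3$ until the depth first exceeds $10D$.

This stage has $O(\log\Lambda)$ layers. They are odd, so they preserve diagonal states. In each, $\|\psi'\|=O(1)$ and $|\langle\psi,z\psi'\rangle|$ lies between two positive constants. For the powers this is (4). For $\sigma$, use
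$$\langle\psi,z\psi'\rangle=\tfrac12(\|z\psi\|^2-1).$$
As $d_0\to\infty$, this tends to $1$ for the rising group and to $-\frac12$ for the falling group.

In Stages 2–5, $\rho=|y_A|$. The activation on $A$ is linear unless stated otherwise.

**Stage 2: stretch.** Apply power $1+\eta$ to the band $Z$. Its outputs are proportional to $\operatorname{sgn}(y_i)|y_i|^{1+\eta}\rho^{-1-\eta}$, and $\rho$ is independent of $y_Z$. So one common amplitude multiplies all depths by exactly $1+\eta$. Repeat until the total factor first exceeds $\delta^{-2}$.

**Stage 3: reposition.** Choose $\lambda=(1-\eta)^{-k_5}$, with $k_5$ an integer, so that $10D\lambda\in[0.89P,0.9P]$. Apply $\lceil10\Lambda^3\rceil$ layers that are linear on each singleton of $Z$. They move the depths to the values $\lambda d_i^*$, preserving their order. To do this, interpolate geometrically the smallest depth and each gap between consecutive depths.

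**Stage 4: reset.** There are four layers.

- **4a.** Use the profile $z^2/\sqrt3$ for every sample, with singleton bands in $Z$. Increase every depth by $0.2P$.
- **4b.** This is the only layer that is not plain. With $S_A=\sum_{k\in A}y_k$, set
$$F_i^\circ=c_A(y_i/\rho)^\alpha\ \ (i\in A),\qquad F_i^\circ=g^\circ y_i\ \ (i\in Z),\qquad g^\circ=c_Z\,S_A^m/\rho^{m+1}.$$
The pairs $(z_i,y_A)$ have the same law for all $i\in Z$, so we can choose $c_Z$ to decrease every depth by $0.2P$. Then delete the off-diagonal covariances within $A$.
- **4c.** Give each $i\in Z$ its own profile $\psi_i$, defined below. Keep the depths.
- **4d.** Use power $\alpha$ on each singleton of $Z$ and keep the depths. Then delete the off-diagonal covariances within $Z$.

The deletions belong only to the ideal forward map. Lemma 7 shows that the deleted entries are negligible.

For 4c, take a prime $k\in[4\Lambda,8\Lambda]$. The graphs of polynomials of degree less than $k/4$ over $\mathbb F_k$ give at least $n$ sets $J_i\subset\{1,\dots,k^2\}$. They have size $k$ and pairwise intersections of size at most $k/4$. With orthonormal Hermite polynomials $H_j$, put
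$$\psi_i=k^{-1/2}\sum_{j\in J_i}H_{2j+1}.$$
These are odd profiles of degree $O(\Lambda^2)$. For jointly Gaussian standard variables $z,\tilde z$ with any correlation,
$$|\mathbb E\psi_i(z)\psi_j(\tilde z)|\le\tfrac14\qquad(i\ne j).\tag{7}$$

**Stage 5: compress.** Apply power $1-\eta$ to the band $Z$ a total of $k_5$ times, multiplying the depths by $1-\eta$ each time. They return to the values $d_i^*$.

The total length is $T=O(\Lambda^6)$. It does not depend on $a^*$.

### C.2 The reset stage

**Lemma 7.** *Suppose that Stage 4 begins at a diagonal state with $|a|\le\delta^{1/2}$ and with the depths produced by Stage 3.*

1. *All its states are regular. The deleted entries are at most $\varepsilon$ in normalized coordinates, throughout the balls of Lemma 4. Its output is diagonal for every nearby input.*
2. *It maps $a$ to $\kappa a+O(n^{O(1)}|a|^2)$, where $1\le\kappa\le5\alpha$.*
3. *Layer 4b is realized by a smooth $f$, and $\|f'(u_0)/r\|=(1+o(1))\|g^\circ\|$.*

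*Proof.* First take $a=0$. The fourth moments of a uniform unit vector give $\Sigma_A=(2I+\mathbf 1\mathbf 1^T)/(3n)$ after 4a. At the input of 4b, therefore,
$$\rho^2=b\xi^2+|y_\perp|^2,\qquad b=\frac{n+2}{3n},\qquad \xi=\frac{S_A}{\sqrt{nb}}.\tag{8}$$
Here $\xi$ is standard Gaussian and independent of $y_\perp$, the part of $y_A$ orthogonal to $\mathbf 1$. Also $|y_\perp|^2\in[\frac12,1]$ outside an event of probability $e^{-cn}$. Lemma 4 transfers the bounds below from $a=0$ to $|a|\le\delta^{1/2}$.

*Part 1.* If $z,\tilde z$ have correlation at most $\frac12$ in absolute value, then $4|z\tilde z|\le\max_\pm(z\pm\tilde z)^2$ gives
$$\mathbb E|z\tilde z|^\alpha\le2(3/4)^\alpha\,\mathbb Ez^{2\alpha}.\tag{9}$$
For 4b, write $\rho^{-2\alpha}$ as a positive mixture of the functions $e^{-t\rho^2}$. Each of these tilts $y_A$ to a Gaussian with covariance $\Sigma_A(I+2t\Sigma_A)^{-1}$. That Gaussian is exchangeable, with correlations in $[0,\frac13]$. Thus (9) bounds $\mathbb E|F_i^\circ F_j^\circ|/(s_i's_j')$ within $A$.

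The outputs of 4b are odd in $y$ on $A$ and even on $Z$. Hence the groups are uncorrelated, and so independent at the next layer, for any input state. Layers 4c and 4d preserve this and keep $\Sigma_A$ diagonal. By (7) and Lemma 5, correlations within $Z$ after 4c are at most $\frac12$ in absolute value. So (9) applies to 4d as well. Since $(3/4)^\alpha\ll\varepsilon$, Lemma 4 gives the claim about deleted entries.

We check regularity in normalized coordinates. In 4a, the outputs in $Z$ are independent given $y_A$, with conditional variance two thirds of their conditional second moment. So the Schur complement of the $A$ block is at least $\frac23I$. The $A$ block is at least $\frac12I$, so the least eigenvalue is $\Omega(1/n)$.

After 4b, conditioning on $y_A$ and using (3) shows that the $Z$ block is at least $I/(3n)$.

At the input of 4c, each $z_i$ with $i\in Z$ therefore contains independent noise of variance $1/(3n)$. Condition on everything else. By the Hermite expansion, the mean conditional variance of an odd function of $z_i$ is at least $1/(3n)$ of its second moment. So the output of 4c is regular.

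*Part 2.* By permutation symmetry, the derivative at $a=0$ is a scalar. We compute it in the direction $e_1-e_2$.

At the input of 4a, the density of $u=y_A/\rho$ has logarithmic derivative $n(u_1^2-u_2^2)$. The sixth spherical moments show that $\Sigma'_{11}$ has logarithmic derivative $4n/(n+4)$, and that $\Sigma'_{1k}$ has $2n/(n+4)$ for $k>2$. Index 2 gives the opposite values, and the other entries of $\Sigma_A'$ are stationary. This is exactly a change of log-scales in the direction $\frac{2n}{n+4}(e_1-e_2)$.

Layer 4b multiplies such a change by
$$\alpha\,\frac{\mathbb E\,u_1^{2\alpha}(1-u_1^2+u_2^2)}{\mathbb E\,u_1^{2\alpha}}\in[\alpha/3,\,2\alpha].$$
The lower bound holds because $\mathbb Eu_1^{2\alpha}\ge n^{-\alpha}$ while $\mathbb P(u_1^2>\frac12)\le e^{-cn}$. Layers 4c and 4d contribute $1+o(1)$. Lemma 4 bounds the remainder.

*Part 3.* Use the window of Lemma 6 for $A$. On $|x|\le np$ put
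$$f(x)=-c_Z\,p\,(x/p)^{m+1}/(m+1),$$
and cut it off as before. Then $f'(u_0)=c_Z(S/r)^m$, and $c_Z=e^{0.2P+o(P)}$.

This piece obeys $|f|+|xf'|\le|x|^{3/4}$. So (6) holds for $i\in A$. By (8), the rest of the proof of Lemma 6 also applies to these samples.

For $i\in Z$ we have $s_i\le e^{-1.09P}$. Suppose that $1/\rho$ and all $|z_k|$ are at most $e^{P/1000}$. Expand $f(u_0+y_i/r)-f(u_0)$, and replace $S,r$ by $S_A,\rho$. Since $|S/r|\le2\sqrt n$ and $m$ is polylog, the result is $g^\circ y_i$ with error at most $e^{-P/20}s_i'$. The same holds for normalized gradients.

The excluded event has probability $e^{-\Omega(nP)}$, and all the relevant $L^3$ norms, divided by $s_i'$, are $e^{O(P)}$. So it contributes less than $\varepsilon/2$. The same replacement compares $f'(u_0)/r$ with $g^\circ$. ∎

### C.3 The periodic orbit and local convergence

**Proposition 8.** *The labels $a^*$ can be chosen so that all plain layers are admissible and the ideal period returns to its initial state, up to a permutation of order dividing four. After relabeling, its derivative there has norm at most $\frac12$ in a norm equivalent to the normalized one within a factor $n^{O(T)}$.*

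*Proof.* *Existence.* Start from $(a,d^*)$ with $|a|\le\delta^{0.9}$. A subscript $\perp$ denotes removal of the mean.

At the uniform state, Stage 1 commutes with permutations within each group. Its derivative therefore multiplies the mean-zero perturbations of each group by a scalar, and does not mix them with other directions. By Lemma 5, these two scalars have absolute value $\delta^{o(1)}$. By Lemma 4, the first two derivatives of the stage are at most $n^{O(\log\Lambda)}=\delta^{-o(1)}$. So its output satisfies
$$a^{(1)}=\kappa_1d^*_\perp+O(\delta^{1.7}),\qquad d^{(1)}_\perp=\kappa_2a+O(\delta^{1.7}),\qquad|\kappa_1|,|\kappa_2|=\delta^{o(1)}.\tag{10}$$

In Stages 2–5 the labels evolve independently of $Z$ and of the amplitudes. A linear layer multiplies them by a scalar $1+O(n^{-1/5})$, with remainder $O(n^{O(1)}|a|^2)$. With Lemma 7, the final labels are therefore
$$\kappa_3d^*_\perp+O(\delta^{1.6}),\qquad|\kappa_3|=\delta^{o(1)}.$$
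This is a continuous map of the ball $|a|\le\delta^{0.9}$ into itself. Let $a^*$ be a fixed point, which exists by Brouwer's theorem.

By (10), the depths after Stage 1 are now strictly monotone in the index, with consecutive gaps $\delta^{1+o(1)}$. After Stage 2 these gaps are $\delta^{-1+o(1)}\gg D$, and the depths are $o(P)$.

In Stage 3, all interpolated quantities lie in $[4D,P]$. Each changes by a factor between $e^{-0.11}$ and $e^{0.11}$ per layer. By convexity, no depth exceeds $0.9P+o(P)$. So Stage 3 is admissible. Admissibility of the other plain layers is immediate from their prescribed depths.

At the end of the period the groups have been exchanged, and the order within one of them has possibly been reversed. This permutation has order dividing four.

*Stability.* A layer of Stage 2, 3 or 5 with power $\nu$ on $Z$ maps
$$d\mapsto\nu d+\text{const}+\vartheta(a)\mathbf 1,$$
where $\vartheta$ is smooth and symmetric. Since labels sum to zero, $\nabla\vartheta(0)=0$. By Lemma 4, $|\nabla\vartheta|\le\delta^{1-o(1)}$ along the trajectory.

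The derivative of Stages 1–4 together is at most $\delta^{-3}$. Stage 5 multiplies depth perturbations by $1/\lambda=e^{-(1-o(1))\Lambda^3}$, apart from the terms coming from $\vartheta$. Also, $\partial a^{(1)}/\partial a$ vanishes at the uniform state, so it is at most $\delta^{1-o(1)}$ on the trajectory. The blocks of the derivative of the period in $(a,d)$ are thus bounded by
$$\delta^{-o(1)}\begin{pmatrix}\delta&1\\ \delta&\delta\end{pmatrix}.$$
This has norm $o(1)$ for the norm $\delta^{1/2}|a|+|d|$.

The full derivative has norm $n^{O(T)}$, annihilates the direction of overall scale, and has diagonal range. Give the scale direction a small weight $n^{-O(T)}$ and the off-diagonal directions a large weight $n^{O(T)}$. This yields the required norm. ∎

Now replace every ideal layer by its realization. In Lemma 6, take $\mu=1$ in all plain layers except the first, where $\mu\in[0,e^{P/100}]$ remains free. From now on, period maps include the relabeling. Because true layers commute with permutations, a fixed point of the period map gives an orbit of period dividing $4T$ under $T$-periodic activations.

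**Proposition 9.** *For every $\mu$, the true period map is a $\frac34$-contraction of a ball about the ideal initial state, among covariances on $U$. Its fixed point is continuous in $\mu$. The resulting orbit is within $\varepsilon n^{O(T)}$ of the ideal trajectory.*

*Proof.* By Lemmas 4, 6 and 7, there is $K=n^{O(T)}$ with the following property. On a ball of radius $1/K$, the true and ideal period maps differ by at most $K\varepsilon$, and their first two derivatives are at most $K$.

Taylor's formula with step $\sqrt\varepsilon$ shows that their derivatives differ by $O(K\sqrt\varepsilon)$ on the ball of half the radius. In the norm of Proposition 8, the true map therefore has Lipschitz constant at most $\frac34$ on a ball of radius $K^{-O(1)}$. It moves the center by at most $\varepsilon K^{O(1)}$, so it maps that ball into itself. All bounds are uniform in $\mu$. ∎

## D Backward Dynamics of the Active Samples

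**Lemma 10.** *In the ideal layer 4b,*
$$\pi_A'\le C\alpha\,\pi_A,\qquad\pi_Z'\le Cm^{-1/8}\pi_Z+Cm\,\pi_A.$$
*If $\Pi$ is an output of the ideal layer 4a, the last term can be replaced by $n^{-1/5}\pi_A$.*

*Proof.* By Lemma 4 we may compute at the state (8).

For $i\in A$ put $t=z_i/\rho$. Since $\mathbb Et^2=1$, Jensen's inequality gives $\|t^\alpha\|\ge1$ and $\|t^{\alpha-1}\|\le\|t^\alpha\|$. Also,
$$|\nabla t^\alpha\cdot v|\le\frac\alpha\rho\Big(|t|^{\alpha-1}\frac{|v_i|}{s_i}+|t|^\alpha|v_A|\Big).$$
Since $\rho^2\ge\frac12$ outside an event of probability $e^{-cn}$, the first bound follows.

For $i\in Z$,
$$\nabla F_i^\circ\cdot v=g^\circ v_i+F_i^\circ\Big(m\frac{\mathbf 1\cdot v_A}{S_A}-(m+1)\frac{y_A\cdot v_A}{\rho^2}\Big).\tag{11}$$
Put $\omega^2=b\xi^2/\rho^2$. Then $(g^\circ)^2$ is proportional to $w=\omega^{2m}/\rho^2$. By (8), the region $\sqrt m\le\xi^2\le2\sqrt m$ gives $\mathbb Ew\ge e^{-C\sqrt m}$. The region $\xi^2\le m^{1/4}$ contributes at most $e^{-cm^{3/4}}$. Hence
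$$\mathbb E\,w\xi^2\ge\tfrac12m^{1/4}\,\mathbb Ew.$$

In layer 4a, the sum of the outputs in $A$ is a constant. The correlation of $z_i$ with $\xi$ is therefore the mean of the $i$th output of 4a divided by its norm. This is $3^{-1/2}+o(1)$. By exchangeability of $A$,
$$\mathbb E[z_i\mid y_A]=(3^{-1/2}+o(1))\,\xi.$$
It follows that $s_i'^2=\mathbb E(g^\circ y_i)^2\ge cm^{1/4}s_i^2\|g^\circ\|^2$. So the first term of (11) contributes at most $Cm^{-1/8}\pi_i$.

Consider the second term. The region $\xi^2\le m^{1/4}$ is again negligible, now with $\omega^{2m-2}$ in place of $\omega^{2m}$. Elsewhere, outside the exceptional event of (8), we have $|\omega|\ge\frac12$ and $\rho\ge\frac12$. There the bracket is at most $Cm|v_A|$. This proves the second bound.

Finally, the constant sum in 4a has zero derivative. So if $\Pi$ is an output of 4a, then $\mathbf 1\cdot v_A=0$ almost surely. The bracket becomes $-(m+1)\,y_\perp\cdot v_A/\rho^2$. This is at most $Cmn^{-1/4}|v_A|$ in absolute value, outside an event of probability $e^{-c\sqrt n}$. Since $m$ is polylog, Hölder's inequality disposes of that event. ∎

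**Proposition 11.** *For a suitable polylog $m$ and every $\mu$, the product of the true operators $\mathcal T_l$ over one period has spectral radius at most $\frac12$ on symmetric matrices supported on $U$.*

*Proof.* First take the ideal layers, and multiply the bounds of Lemmas 5 and 10.

- Stage 1 costs $C^{O(\log\Lambda)}$, which is polylog.
- By (4), Stages 2, 3 and 5 cost $(1+O(\eta^2))^{O(\Lambda^6)}=O(1)$.
- Stage 4 costs a polylog factor that does not depend on $m$, and gains $m^{-1/8}$ on the lower group.
- All transfers between the groups together are at most $n^{-1/5}\,\mathrm{polylog}$.

The groups exchange roles once per period. So there is a polylog $K_0\ge1$, independent of $m$, such that one period satisfies
$$\begin{pmatrix}\pi_A'\\ \pi_Z'\end{pmatrix}\le K_0\begin{pmatrix}m^{-1/8}&1\\ m^{-1/8}&m^{-1/8}\end{pmatrix}\begin{pmatrix}\pi_A\\ \pi_Z\end{pmatrix}.$$
Two periods multiply $\max_i\pi_i$ by at most $4K_0^2m^{-1/8}$. Fix $m$ so that this is at most $\frac1{10}$.

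Each ideal operator has norm $n^{O(1)}$ in normalized coordinates. By realization, Lemma 4 and Proposition 9, the true product over two periods differs from the ideal one by $\varepsilon n^{O(T)}=o(1)$. It therefore multiplies $\max_i\pi_i^2$ by at most $\frac14$, for every $\Pi\succeq0$. Such matrices span the symmetric matrices, and their entries are bounded by their largest diagonal entry. The claim follows. ∎

## E The Passive Directions: Proof of Theorem 1

Let $U^\perp$ be the orthogonal complement of $U$ in $\mathbf 1^\perp$. It consists of the mean-zero vectors supported on the passive samples, and has dimension $B-2n-1$. For $h\in U$, the derivative $DF(h)$ preserves $U$, and
$$DF(h)\,w=g\,w\quad(w\in U^\perp),\qquad g=f'(u_0)/r.\tag{12}$$
So layer $l$ multiplies matrices supported on $U^\perp$ by $\chi_l=\mathbb Eg^2$.

**Tuning.** Let $\chi(\mu)=\prod_{l=1}^T\chi_l$. It is continuous in $\mu$ by Proposition 9, and $\chi(0)=0$.

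Write $c_l=\min s'/\min s$ along the ideal trajectory. These ratios telescope, so $\prod_l c_l=1$. A plain layer has $\chi_l=c_l^2\,\mathbb Er^{-2}\ge c_l^2/2$, with an extra factor $\mu^2$ in the first layer. Layer 4b has $\chi_l\ge c_l^2/(4n)$, by (3) and Lemma 7. Thus
$$\chi(e^{P/100})\ge e^{P/50}\,2^{-T}/(4n)>2.$$
Every $\chi\in(\frac12,2]$ is therefore attained.

**Part (a).** Split $G$ into the projections onto $U^\perp$ and $U$. The first contributes exactly $(B-2n-1)\prod_{k=l}^{L-1}\chi_k$ to $\Gamma(l,L)$. The second contributes a nonnegative term of smaller exponential order, by Proposition 11.

**Part (b).** Fix $B$ and $\chi<1$. Gaussian differentiation gives
$$DV(\Sigma)\{\Delta\}=\tfrac12\,\mathbb E\sum_{j,k}\Delta_{jk}\,\partial_j\partial_k(FF^T).\tag{13}$$
This formula holds, and is continuous, on covariances of rank at least three, including singular ones. To see this, cut off the integrand near $h=0$ and use the local uniform integrability of $|h|^{-2}$. The same argument with $|h|^{-4}$ shows that $\mathcal T$ is locally Lipschitz in $\Sigma$ at rank at least five.

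Split symmetric matrices into the $U$ block, the mixed block and the $U^\perp$ block. On the orbit, (13) is block triangular, because the $U^\perp$ component of $F$ vanishes on $U$. On the $U$ block the period contracts by Proposition 9. On the $U^\perp$ block it is multiplication by $\chi$, by (12).

On the mixed block, one layer maps $xw^T$ to $x'w^T$, where $w\in U^\perp$ and, in reduced coordinates,
$$x'=\mathbb E\,\partial_x(gF)=\mathbb E\big[(x^T\Sigma^{-1}y)\,g\,F\big].$$
By (3) and regularity, this map has normalized norm at most $n^{O(1)}\sqrt{\chi_l}$. In layer 4a, both $g$ and $F^\circ$ are even in $y$. There we may replace $F$ by $F-F^\circ$, which gains a factor $\varepsilon$. Over a period, the mixed block therefore has norm at most $\varepsilon n^{O(T)}\sqrt\chi<1$.

The derivative of the period map thus has spectral radius less than one. In an adapted norm, the map contracts a neighborhood of its fixed point in the convex cone of covariances. Hence the basin is open and convergence is exponential.

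Along a trajectory in the basin, the period operators differ by summable errors from the period operator $\mathcal A$ on the orbit. By (a) and positivity, the powers of $\mathcal A/\chi$ are bounded. Products of summable perturbations of a power-bounded operator are bounded, which gives the upper bound.

By Proposition 9, the basin contains the ideal initial state $G\operatorname{diag}(s_1^2,\dots,s_{2n}^2,0,\dots,0)G$. The last assertion of (b) follows from openness. ∎

## F Generic Inputs: Proof of Theorem 2

Call a covariance *steerable* if finitely many smooth layers take it into the basin, through covariances of rank at least three. This set is open and invariant under scaling. Write $u=\sqrt B\,h/|h|$ with $h\sim\mathcal N(0,\Sigma)$.

**Oscillating layers.** Suppose that every $u_i$, and every $u_i\pm u_j$ with $i\ne j$, has a density. Let $w$ be the square of a smooth function $\varphi$, and apply $\phi(x)=\sqrt2\,\varphi(x)\sin(kx)$. By the Riemann–Lebesgue lemma,
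$$V(\Sigma)\longrightarrow G\operatorname{diag}\big(\mathbb Ew(u_i)\big)G\qquad(k\to\infty).\tag{14}$$
If the limit is steerable, so is $\Sigma$.

**Steerable states near the symmetric one.** For a positive probability vector $\tau$, let $\Sigma_\tau=G\operatorname{diag}(1/\tau)G$. Its inverse on $\mathbf 1^\perp$ is $\operatorname{diag}\tau-\tau\tau^T$.

Concentrate $w$ near $\sqrt{B-1}$, the largest possible value of $u_i$. This value is attained only in the direction $Ge_i$. After rescaling, $\mathbb Ew(u_i)$ therefore tends to the angular density in that direction. That density is proportional to $(\tau_i(1-\tau_i))^{-(B-1)/2}$. So $\Sigma_\tau$ is steerable whenever $\Sigma_{\tau'}$ is, where
$$\tau_i'\propto\big(\tau_i(1-\tau_i)\big)^{(B-1)/2}.\tag{15}$$

Give the passive samples of the ideal initial state a small common variance. This produces a steerable $\Sigma_{\tau'}$ for which the largest entry of $\tau'$ occurs at least four times.

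Any such $\tau'$ has a preimage under (15) with the same property. Solve $\tau_i(1-\tau_i)=c\,(\tau_i')^{2/(B-1)}$ with $\tau_i\le\frac12$, and increase $c$ from zero until $\sum_i\tau_i=1$. Then $\max_i\tau_i\le\frac14$. On that range, the derivative of $\log(\tau(1-\tau))$ with respect to $\log\tau$ is at least $\frac23$. So passing to the preimage divides $\log(\max\tau/\min\tau)$ by at least $(B-1)/3$.

Iterating, we find that $G\operatorname{diag}(q)G$ is steerable for vectors $q$ arbitrarily close to $\mathbf 1$.

**The first layer.** Let $\tilde X=XG$. For almost every $X$, it has rank at least three, and its columns are nonzero and distinct up to sign. Then $u_i$ and $u_i\pm u_j$ are nonconstant analytic functions of a Gaussian direction, so they have densities.

We claim that the matrix $M=(\mathbb Eu_i^{2k})_{1\le i\le B,\,0\le k<B}$ is invertible for almost every $X$. Suppose first that $N_0\le B-1$. Then $\det M$ is real analytic on the centered matrices $\tilde X$ of full row rank. Each component of this set has in its closure a rank-one matrix whose columns have distinct lengths. There $\det M$ tends to a nonzero Vandermonde determinant. So its zero set is null.

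If $N_0>B-1$, then $M$ depends only on $\tilde X^T\tilde X$. For Gaussian $X$, the law of this matrix is equivalent to Lebesgue measure on the positive definite cone whenever $N_0\ge B-1$. So the case $N_0=B-1$ gives the claim.

When $M$ is invertible, every $q$ sufficiently close to $\mathbf 1$ equals $(\mathbb Ew(u_i))_i$ for a polynomial $w$ close to $1$. This $w$ is positive on $[-\sqrt B,\sqrt B]$, so it has a smooth square root there. By (14), $\Sigma^1$ is steerable. The finitely many added operators $\mathcal T_l$ are bounded, because the ranks are at least three. Theorem 1(b) now gives the bound on $\Gamma$. ∎

## G Finite Width: Proof of Theorem 3

Constants may now depend on $B$, the input and the activations.

Given the earlier layers, the centered rows of $h^k$ are independent Gaussians. Their covariance $\hat\Sigma^k$ is the empirical second moment of the centered features of the previous layer.

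Since the orbit attracts, we can choose small compact neighborhoods $\mathcal U_k$ of $\Sigma^k$, eventually periodic, such that $V_k(\mathcal U_k)$ lies a fixed distance inside $\mathcal U_{k+1}$. Neighborhoods are taken within the cone of covariances. Let $\Omega_k$ be the event that $\hat\Sigma^j\in\mathcal U_j$ for all $j\le k$. It is determined by the layers before $k$. The features are bounded, so Hoeffding's inequality gives $\mathbb P(\Omega_L)\ge1-Le^{-cN}$ for large $N$.

Differentiate the network with respect to one entry of $h^l$. For $k>l$, let $v$ be the derivative of a centered row $h$ of $h^k$. Given the earlier layers, the $N$ pairs $(h,v)$ are independent and jointly Gaussian. Write
$$M=\mathbb E\,hv^T,\qquad\Pi=\mathbb E\,vv^T$$
for their conditional moments. The next moments $M',\Pi'$ are the empirical averages of $F(DF\,v)^T$ and $(DF\,v)(DF\,v)^T$. Near the orbit the rank is at least five, so Gaussian integration by parts gives
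$$\mathbb EM'=\mathcal K\{M\},\qquad\mathcal K\{M\}_{ij}=\sum_{a,b}M_{ab}\,\mathbb E\,\partial_a(F_i\,\partial_bF_j),$$
and
$$\mathbb E\Pi'=\mathcal T\{\Pi\}+O(|M|^2),\qquad\mathbb E|M'-\mathcal K\{M\}|^2=O(\operatorname{tr}\Pi/N).$$

By (13), the symmetric part of $\mathcal K\{M\}$ is $DV$ applied to the symmetric part of $M$. On antisymmetric matrices, $\mathcal K=\mathcal T$. A product of the operators $\mathcal T$ has the form $M\mapsto\mathbb E\,JMJ^T$, with $\mathbb E\|J\|_F^2=\Gamma$. So on the orbit, the period products of both $\mathcal T$ and $\mathcal K$ have spectral radius less than one.

There are consequently a number $\theta_0<1$, periodic matrices $Q_k\succ0$, and periodic Euclidean norms $|\cdot|_k$ with
$$\mathcal T_k^\dagger\{Q_{k+1}\}\preceq\theta_0Q_k,\qquad|\mathcal K_k\{M\}|_{k+1}^2\le\theta_0|M|_k^2.$$
By continuity, we may assume that these inequalities hold throughout the periodic neighborhoods.

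Put $Y_k=\operatorname{tr}(Q_k\Pi)+R\,|M|_k^2$. On $\Omega_k$, conditionally on the earlier layers,
$$\mathbb EY_{k+1}\le\theta_0Y_k+C|M|_k^2+\frac{CR}N\operatorname{tr}(Q_k\Pi).$$
Fix $\theta\in(\theta_0,1)$. Taking first $R$ and then $N$ large makes the right side at most $\theta Y_k$.

Only boundedly many layers precede the periodic neighborhoods. In those layers the rank is at least three, so Hölder's inequality gives $\mathbb E\operatorname{tr}\Pi'\le C\operatorname{tr}\Pi$. Also, $|M|^2\le C\operatorname{tr}\Pi$ at every layer.

At layer $l+1$, only one feature row has a nonzero derivative. Hence $\mathbb E[\mathbf 1_{\Omega_l}\operatorname{tr}\Pi]\le C/N$ there. Iterating gives $\mathbb E[\mathbf 1_{\Omega_L}\operatorname{tr}\Pi]\le C\theta^{L-l}/N$ at layer $L$. Sum over the $N$ output rows and the $NB$ entries of $h^l$, and take $\Omega=\Omega_L$. ∎
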